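# Vanilla Lasso for sparse classification with dependent non-Gaussian features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a single index model with Gaussian features, the ordinary Lasso estimates the direction of a sparse classifier without knowing the link. We extend this to features that are dependent and possibly discrete, such as Markov chains, Ising fields and non-Gaussian time series. For every direction $\beta^*$ and every link of bounded variation, the Gaussian error bound holds with one extra term of order $\eta\|\beta^*\|_4^2$, where $\eta$ is a dependence coefficient that vanishes for Gaussian features. The Lasso can incur this extra error, and for $\eta$ of order one no estimator can always avoid it. When dependence decays like $m^{-\alpha}$ at lag $m$, the bias vanishes uniformly over spread-out directions if and only if $\alpha>1$.

## 1 Introduction

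In many classification problems there are more features than observations, and a parametric form such as the logistic model is hard to justify. The single index model
$$E(y\mid x)=F(x^T\beta^*)$$
keeps the linear score and leaves the link $F$ unspecified. Liu and Jia (2015) proposed to ignore $F$, apply the Lasso (Tibshirani, 1996) to the labels, and normalize the result. Their main theorem bounds the distance from this vector to $\beta^*$, and its proof uses standard Gaussian features.

The method works because Gaussian features with covariance $\Sigma$ satisfy $E[yx]=\lambda\Sigma\beta^*$ for a scalar $\lambda$ (Brillinger, 1982). Plan and Vershynin (2016) built a general theory on this identity. It has since been extended to elliptical features (Goldstein, Minsker and Wei, 2018) and to guarantees that are uniform in $\beta^*$ (see Abdalla, Balan and Chen, 2026). For other features the identity fails, and the error bounds contain the bias
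$$B=\|E[yx]-\lambda\Sigma\beta^*\|_2$$
(Genzel and Kutyniok, 2018). The difficulty is to bound $B$.

For i.i.d. symmetric coordinates, Ai, Lapanowski, Plan and Vershynin (2014) proved $B\lesssim\|\beta^*\|_\infty^{1/2}$ for the sign link and $B\lesssim\|\beta^*\|_\infty$ for links with three bounded derivatives. Goldstein and Wei (2019), also for i.i.d. coordinates, bounded $B$ in terms of their distance from normality. The quantity $\|\beta^*\|_4^2$ appears in Bruna, Pillaud-Vivien and Zweig (2023) for product measures and smooth links. Hall and Li (1993) and Leeb (2013) allow dependence, but their conclusions concern most directions on the sphere and do not apply to a given sparse vector.

In this paper we bound $B$ for every direction, for dependent features, and for links that may jump. The bound is free of the dimension and has the optimal order. We also find the exact polynomial decay of dependence at which the Lasso stops being reliable.

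Section 2 states the results and Section 3 proves them. Section 4 checks the assumptions for three families of designs, and Section 5 concludes.

## 2 Vanilla Lasso for single index models with dependent features

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)\in\mathbb R^p\times\{-1,1\}$, where $Ex=0$, $\Sigma=E[xx^T]$ and
$$E(y\mid x)=F(x^T\beta^*),\qquad \|\beta^*\|_2=1,\qquad F:\mathbb R\to[-1,1]. \tag{2.1}$$
With $Z\sim N(0,1)$, put $\sigma^2=\beta^{*T}\Sigma\beta^*$ and $\lambda=E[ZF(\sigma Z)]/\sigma$. We assume $\lambda>0$. The regularity of the link is measured by
$$V(F)=\inf\{\mathrm{TV}(F_1)+\mathrm{Lip}(F_2):F=F_1+F_2\},$$
where TV is total variation and Lip is the Lipschitz constant. Every monotone link has $V(F)\le2$. The estimator is any solution of
$$\hat\beta\in\arg\min_\beta\sum_{i=1}^n(y_i-x_i^T\beta)^2\quad\text{s.t. }\|\beta\|_1\le R. \tag{2.2}$$
We read $\hat\beta/\|\hat\beta\|_2$ as $0$ when $\hat\beta=0$.

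We describe dependence by resampling, following Wu (2005). Suppose that
$$x=g+u(\omega),$$
where $\omega=(\omega_k)$ is a finite or countable family of independent inputs, and $g$ is a centered Gaussian vector independent of $\omega$. Either part may be zero. Let $\omega'$ be an independent copy of $\omega$. For a random variable $G$, let $G^k$ be its value when $\omega_k$ is replaced by $\omega'_k$, and put $\Delta_kG=G-G^k$. Then $\Delta_k\Delta_k=\Delta_k$. Define
$$a_{jk}=\|\Delta_ku_j\|_{L^4},\qquad a_{jkl}=\|\Delta_k\Delta_lu_j\|_{L^4},\qquad 
\eta=\max\Big\{\sup_j\sum_{k,l}a_{jkl},\ \sup_k\sum_{j,l}a_{jkl}\Big\}.$$
We use two conditions, with a constant $\kappa\ge1$.

**(A1)** $\Sigma\succeq\kappa^{-1}I$, and $E\exp(v^Tx)\le\exp(\kappa\|v\|_2^2/2)$ for all $v$.

**(A2)** Every row sum and every column sum of $(a_{jk})$ is at most $\kappa$.

Throughout, $C$ and $c$ are positive constants depending only on $\kappa$.

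**Theorem 1.** *Assume (2.1), (A1) and (A2). Let $0<\delta\le1$ and $R\ge\lambda\|\beta^*\|_1$. Choose $d$ so that one of the following holds:*

*(i) $d=R^2/(\lambda\delta)^2$;*

*(ii) $\beta^*$ has at most $d$ nonzero entries and $R\le\lambda\|\beta^*\|_1+\lambda\delta\sqrt d$.*

*If $n\ge C\lambda^{-2}\delta^{-2}d\log(2+p/d)$, then with probability at least $1-4e^{-cn\lambda^2\delta^2}$,*
$$\left\|\frac{\hat\beta}{\|\hat\beta\|_2}-\beta^*\right\|_2\le\delta+\frac{C\,V(F)}{\lambda}\,\eta\,\|\beta^*\|_4^2 .$$
*When $\eta=0$, the last term is absent for every measurable $F$.*

The coefficient $\eta$ can be controlled by first differences alone. Since $a_{jkl}\le2\min(a_{jk},a_{jl})$,
$$\eta\le2K^2\quad\text{if all row and column sums of }(\sqrt{a_{jk}})\text{ are at most }K. \tag{2.3}$$
For features arranged along a sequence, summable dependence is enough to make the bias vanish, even if $\eta$ is large.

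**Theorem 2.** *Suppose the inputs are indexed by the integers and $a_{jk}\le\theta_{|j-k|}$, where $2\sum_{m\ge0}\theta_m\le\kappa$. Put $\tau_L=\sum_{m>L}\theta_m$ and $\rho_L=\sum_{m\ge0}\min(\theta_m,\tau_L)$. Then Theorem 1 holds with $\eta\|\beta^*\|_4^2$ replaced by*
$$\varepsilon_\theta=\inf_{L\ge1}\{L\|\beta^*\|_4^2+\rho_L\}.$$
*For fixed $\theta$, this tends to zero with $\|\beta^*\|_4$, uniformly in $p$.*

The next theorem gives the matching lower bounds. Its constants are absolute.

**Theorem 3.**

*(a) Let $x\sim N(0,I)$ and $F(t)=\tanh(\gamma t/2)$ with $0<\gamma\le1$. Let $s\ge4$, $0<\delta\le1/12$ and $p\ge s/\delta^2$. If*
$$n\le c\lambda^{-2}\delta^{-4}s\log(2+p\delta^2/s),$$
*then every estimator has error above $\delta$ with probability at least $1/2$ at some unit vector $\beta^*$ with $\|\beta^*\|_1\le\sqrt s$.*

*(b) Let $s$ be even and $1\le\eta_0\le\sqrt s$. There is a logistic model with $\|\beta^*\|_4^2=s^{-1/2}$ whose design satisfies (A1) and (A2) with $\kappa\le C$, $\eta\le C\eta_0$ and $a_{jk}\le C/(1+|j-k|)$, such that for every $R>0$, almost surely,*
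$$\lim_{n\to\infty}\left\|\frac{\hat\beta}{\|\hat\beta\|_2}-\beta^*\right\|_2\ge c\,\eta_0\|\beta^*\|_4^2 .$$

*(c) Let the features be independent uniform signs, so that one can take $\kappa=2$ and $\eta\le2$. Let $F=\mathrm{sign}$, and let $s\le p$ be even. There are two $s$-sparse unit vectors with $\|\beta^*\|_4^2\asymp s^{-1/2}$ such that, for every $n$, every estimator has error at least $\|\beta^*\|_4^2/2$ with probability at least $1/2$ at one of them.*

**Remark 1.** The setting of Liu and Jia (2015) is $\Sigma=I$, $\eta=0$ and $\|\beta^*\|_1\le\sqrt s$. There $\lambda<1$, so $R=\sqrt s$ is admissible without knowing the link.

They state that $n\ge C\delta^{-2}s\log(\lambda^2p/(2s))$ observations suffice on this class. That exponent has to be corrected to $\delta^{-4}$: apply Theorem 3(a) with $s=4$, $\gamma=1$, $p=\lceil\delta^{-3}\rceil$ and $\delta\to0$. Case (i) with $R\asymp\lambda\sqrt s$ matches this lower bound up to a constant, and case (ii) gives $\delta^{-2}$ under exact sparsity. These Gaussian rates are essentially those of Plan and Vershynin (2016). What is new is that they extend to dependent non-Gaussian designs.

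**Remark 2.** We always have $\|\beta^*\|_4^2\le\|\beta^*\|_\infty$. If $\beta^*$ has $s$ nonzero entries of comparable size and $\eta$ is bounded, the extra term is of order $s^{-1/2}$. For the sign link, the bound of Ai et al. (2014) is $s^{-1/4}$, and it requires independent, identically distributed, symmetric coordinates.

**Remark 3.** Suppose (A1) holds and $a_{jk}\lesssim(1+|j-k|)^{-\alpha}$.

- For $\alpha>2$, (2.3) gives the full rate $\|\beta^*\|_4^2$.
- For $\alpha>1$, the bias tends to zero with $\|\beta^*\|_4$, by Theorem 2.
- For $\alpha\le1$, Theorem 3(b) with $\eta_0=\sqrt s$ gives an error bounded away from zero for every radius, although $\|\beta^*\|_4\to0$.

## 3 Proofs

We treat the sampling error and the bias $B=\|E[yx]-\lambda\Sigma\beta^*\|_2$ separately. Condition (A1) implies $\Sigma\preceq\kappa I$, so $\kappa^{-1}\le\sigma^2\le\kappa$ and $\lambda\le\sqrt\kappa$.

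**Theorem 4.** *Assume (2.1) and (A1), and let $\delta,R,d,n$ be as in Theorem 1. With probability at least $1-4e^{-cn\lambda^2\delta^2}$,*
$$\|\hat\beta-\lambda\beta^*\|_2\le\lambda\delta/2+4\kappa B.$$

**Theorem 5.** *Under (2.1), (A1) and (A2),*
$$B\le C\,V(F)\,\eta\|\beta^*\|_4^2 .$$
*In the setting of Theorem 2, also $B\le C\,V(F)\,\varepsilon_\theta$.*

Theorem 4 is a standard argument, in the manner of Genzel and Kutyniok (2018). Theorem 5 is the main step.

Theorems 1 and 2 follow from these two results and the inequality
$$\big\|\hat\beta/\|\hat\beta\|_2-\beta^*\big\|_2\le2\|\hat\beta-\lambda\beta^*\|_2/\lambda .$$
If $\eta=0$, then $u=0$ and $x$ is Gaussian. In that case $E[x\mid x^T\beta^*]=\sigma^{-2}(x^T\beta^*)\Sigma\beta^*$, so $B=0$ for every $F$. The last assertion of Theorem 2 holds because $\rho_L\to0$ by dominated convergence.

### 3.1 Proof of Theorem 4

Put $h=\hat\beta-\lambda\beta^*$ and $t=\lambda\delta/2$. We may assume $\|h\|_2\ge t$.

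In case (i), $\|h\|_1\le2R=4t\sqrt d$. In case (ii), let $J$ be the support of $\beta^*$. The constraint gives $\|h_{J^c}\|_1\le\|h_J\|_1+2t\sqrt d$. In both cases $h/\|h\|_2$ lies in
$$U=\{v:\|v\|_2\le1,\ \|v\|_1\le4\sqrt d\}.$$
By Lemma 3.1 of Plan and Vershynin (2013), $U\subset2\,\mathrm{conv}(U_0)$, where $U_0$ consists of the vectors in the unit ball with at most $\lceil16d\rceil$ nonzero entries.

Let $e_i=y_i-\lambda x_i^T\beta^*$, and define
$$\xi=\frac1n\sum_ie_ix_i-E[e_1x_1],\qquad\hat\Sigma=\frac1n\sum_ix_ix_i^T.$$
Note that $\|E[e_1x_1]\|_2=B$. By (A1), the variables $e_i\,v^Tx_i$ and $(v^Tx_i)(v'^Tx_i)$ have sub-exponential norm at most $C$ for $v,v'\in U_0$.

Take a $1/4$-net of the unit ball on each support. Their union has at most $\exp(Cd\log(2+p/d))$ points. The suprema of linear and bilinear forms over $U_0$ are at most twice the maxima over this union. Since $t\le C$, Bernstein's inequality and a union bound give, with the stated probability,
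$$\sup_{v\in U}|v^T\xi|\le\frac t{4\kappa},\qquad\sup_{v\in U}|v^T(\hat\Sigma-\Sigma)v|\le\frac1{2\kappa}.$$
The vector $\lambda\beta^*$ is feasible in (2.2), so
$$\frac{\|h\|_2^2}{2\kappa}\le h^T\hat\Sigma h\le\frac2n\sum_ie_ix_i^Th\le2\Big(\frac t{4\kappa}+B\Big)\|h\|_2 .$$
Hence $\|h\|_2\le t+4\kappa B$. ∎

### 3.2 Proof of Theorem 5

We use Stein's method for functions of independent inputs, as developed by Chatterjee (2008) and Lachièze-Rey and Peccati (2017). The use of monotonicity and exchangeability to handle a jump is taken from Shao and Zhang (2019, 2025).

Those works approximate the law of one statistic. Here the expectation carries a weight $v^Tx$, which need not be close to Gaussian, and the bound must hold for all unit vectors $v$. We keep this weight inside the Stein equation. We then estimate the resulting cross term as a covariance, since estimating it by a variance would give $\|\beta^*\|_\infty$ even for independent features.

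**Step 1: reduction.** Let $S=x^T\beta^*/\sigma$, and let $\varepsilon$ denote $\eta\|\beta^*\|_4^2$ or $\varepsilon_\theta$. Call $\phi$ a *test function* if it is 1-Lipschitz or is the indicator of some $(-\infty,z]$. It is enough to prove
$$\big|E[W\phi(S)]-E[WS]\,E[Z\phi(Z)]\big|\le C\varepsilon \tag{3.1}$$
for all test functions and all $W=v^Tx$ with $\|v\|_2=1$.

Indeed, the expression inside the absolute value is linear in $\phi$ and vanishes on constants. Taking limits and complements extends (3.1) to indicators of all half-lines. Integrating over level sets extends it to bounded monotone $\phi$, with the factor $\mathrm{TV}(\phi)$. The Jordan decomposition then gives it for general $\phi$, with the factor $V(\phi)$. For $\phi=F(\sigma\,\cdot)$ we have $V(\phi)\le\sqrt\kappa\,V(F)$, and the left side of (3.1) equals $|v^T(E[yx]-\lambda\Sigma\beta^*)|$.

For a test function $\phi$, let $f$ be the bounded solution of
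$$f'(t)-tf(t)=\phi(t)-E\phi(Z), \tag{3.2}$$
with $f'$ defined at every point by this equation. We use Lemmas 2.3 and 2.4 of Chen, Goldstein and Shao (2011):

- In both cases, $|f|\le2$ and $|f'|\le1$.
- If $\phi$ is 1-Lipschitz, then $f'$ is 2-Lipschitz.
- If $\phi$ is an indicator, then $tf(t)$ is nondecreasing and $|tf(t)|\le1$.

Set $\Lambda(t)=2t$ in the Lipschitz case and $\Lambda(t)=tf(t)+1\{t>z\}$ in the indicator case. Then $\Lambda$ is nondecreasing, and
$$|f'(t)-f'(t')|\le|\Lambda(t)-\Lambda(t')|,\qquad\|\Lambda(S)\|_{L^4}\le C. \tag{3.3}$$

**Step 2: a covariance identity.** Enumerate the inputs as $\omega_1,\omega_2,\dots$. For square integrable $G=G(\omega)$, put
$$D_kG=E[\Delta_kG\mid\omega_1,\dots,\omega_k,\omega_k'].$$
Swapping $\omega_k$ and $\omega_k'$ preserves the joint law and changes the signs of both $\Delta_kG$ and $D_kG$. For square integrable $H=H(g,\omega)$,
$$\mathrm{Cov}(G,H)=\frac12\sum_kE[D_kG\,\Delta_kH]. \tag{3.4}$$

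To see this, fix $g$ and let $M_kG$ and $M_kH$ be the Doob martingale differences. Given $\omega_1,\dots,\omega_{k-1}$, the pair $(D_kG,D_kH)$ is the difference of two independent copies of $(M_kG,M_kH)$. Thus
$$E[D_kG\,\Delta_kH]=E[D_kG\,D_kH]=2E[M_kG\,M_kH].$$
Summing over $k$ and integrating over $g$ proves (3.4). In particular,
$$|\mathrm{Cov}(G,H)|\le\frac12\sum_k\|\Delta_kG\|_{L^2}\|\Delta_kH\|_{L^2}. \tag{3.5}$$

**Step 3: a weighted Stein identity.** We now allow $W=1$ as well, and set $v=0$ in that case. Put $b_k=\|\Delta_kS\|_{L^4}$ and $w_k=\|\Delta_kW\|_{L^4}$. By (A2) and Schur's test, the matrix $(a_{jk})$ and its transpose have norm at most $\kappa$ on every $\ell_q$. Therefore
$$\|b\|_2+\|w\|_2\le C,\qquad\|b\|_4\le C\|\beta^*\|_4. \tag{3.6}$$

Write $S=S_g+S_u$ according to $x=g+u$. The differences $\Delta_kS$, $\Delta_kW$ and $D_kS:=D_kS_u$ do not involve $g$. Define
$$T_S=\frac12\sum_kE[D_kS\,\Delta_kS\mid\omega],\qquad T_W=\frac12\sum_kE[D_kS\,\Delta_kW\mid\omega],\qquad T^*=\sum_kE\big[|D_kS|\,\Delta_kS\mid\omega\big].$$
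These series converge absolutely in $L^2$ by (3.6). By (3.4), $ET_S=ES_u^2$ and $ET_W=E[S_uW]$. By swapping, $ET^*=0$. Writing sd for standard deviation, set
$$\mathcal E=\mathrm{sd}(T_S)+\mathrm{sd}(T^*)+|\mathrm{Cov}(T_W,f(S))|+\sum_kb_k^2w_k .$$
We claim that
$$\big|E[W(\phi(S)-E\phi(Z))]+E[WS]\,Ef(S)\big|\le C\mathcal E. \tag{3.7}$$

Let $r_k=f(S)-f(S^k)-f'(S)\Delta_kS$. Then
$$\Delta_k(Wf(S))=Wf'(S)\Delta_kS+f(S^k)\Delta_kW+Wr_k .$$
Swapping gives $E[D_kS\,\Delta_kW\,f(S^k)]=E[D_kS\,\Delta_kW\,f(S)]$. So (3.4) yields
$$E[S_uWf(S)]=E[T_SWf'(S)]+E[T_Wf(S)]+\frac12\sum_kE[W\,D_kS\,r_k]. \tag{3.8}$$

We bound the last sum. Since $r_k=\int_{S^k}^S(f'(t)-f'(S))\,dt$ and $\Lambda$ is nondecreasing, (3.3) gives $|r_k|\le\Delta_kS\cdot\Delta_k\Lambda(S)$. Also,
$$|W|\,\Delta_k\Lambda(S)=\Delta_k\big(|W|\Lambda(S)\big)-\Lambda(S^k)\,\Delta_k|W|.$$
The variable $A_k=|D_kS|\Delta_kS$ changes sign under the swap, so $E[A_k\Delta_kH]=2E[A_kH]$ for square integrable $H(g,\omega)$. Hence
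$$\begin{aligned}
\sum_kE|W\,D_kS\,r_k|&\le\sum_kE\big[A_k|W|\,\Delta_k\Lambda(S)\big]\\
&=2E\big[T^*|W|\Lambda(S)\big]-\sum_kE\big[A_k\Lambda(S^k)\,\Delta_k|W|\big]\\
&\le C\,\mathrm{sd}(T^*)+C\sum_kb_k^2w_k .
\end{aligned}$$
The last line uses Hölder's inequality, $ET^*=0$, $\|W\|_{L^4}\le C$ and (3.3). Replacing $T_S$ and $T_W$ by their means in (3.8), we obtain
$$E[S_uWf(S)]=E[S_u^2]\,E[Wf'(S)]+E[S_uW]\,Ef(S)+O(\mathcal E).$$

Gaussian integration by parts, conditionally on $\omega$, gives the same formula with $S_g$ in place of $S_u$ and no error term. (If $S_g=0$, both sides vanish.) Adding the two formulas and using $ES^2=1$ and (3.2) proves (3.7).

**Step 4: the bound $\mathcal E\le C\eta\|\beta^*\|_4^2$.** Put
$$b_{kl}=\|\Delta_k\Delta_lS\|_{L^4}\le C\sum_j|\beta_j^*|a_{jkl},\qquad w_{kl}=\|\Delta_k\Delta_lW\|_{L^4}\le\sum_j|v_j|a_{jkl}.$$
Replace $\omega_l$ by a third independent copy, keeping $\omega'$ fixed. In $L^4$ norm, this changes $\Delta_kS$ by $b_{kl}$ and $\Delta_kW$ by $w_{kl}$, including when $k=l$. It changes $D_kS$ by at most $b_{kl}$, because the change is zero for $l>k$ and Jensen's inequality applies for $l\le k$. The same bound holds for $|D_kS|$.

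By Hölder's inequality, and Jensen's inequality for the average over $\omega'$,
$$\|\Delta_lT_S\|_{L^2}+\|\Delta_lT^*\|_{L^2}\le3\sum_kb_{kl}b_k,\qquad\|\Delta_lT_W\|_{L^2}\le\sum_k(b_{kl}w_k+b_kw_{kl}).$$

Hölder's inequality with the weights $a_{jkl}$ shows that, for nonnegative sequences and $1/q+1/q'+1/q''=1$,
$$\sum_{j,k,l}a_{jkl}\,\zeta_j\zeta'_k\zeta''_l\le\eta\,\|\zeta\|_q\|\zeta'\|_{q'}\|\zeta''\|_{q''}. \tag{3.9}$$
Use (3.5) with $G=H$, then duality in $\ell_2$ and (3.9) with exponents $(4,4,2)$:
$$\mathrm{sd}(T_S)+\mathrm{sd}(T^*)\le C\Big(\sum_l\Big(\sum_kb_{kl}b_k\Big)^2\Big)^{1/2}\le C\eta\|\beta^*\|_4\|b\|_4 .$$
Next, $\|\Delta_lf(S)\|_{L^2}\le b_l$. So (3.5) and (3.9), with exponents $(4,2,4)$ and $(2,4,4)$, give
$$|\mathrm{Cov}(T_W,f(S))|\le\sum_{k,l}(b_{kl}w_k+b_kw_{kl})b_l\le C\eta\big(\|\beta^*\|_4\|w\|_2\|b\|_4+\|b\|_4^2\big).$$
The diagonal of this double sum dominates $\sum_kb_k^2w_k$. With (3.6), we get $\mathcal E\le C\eta\|\beta^*\|_4^2$.

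**Step 5: the bound $\mathcal E\le C\varepsilon_\theta$.** In the setting of Theorem 2, we label the inputs by the integers again. Fix $L\ge1$ and let
$$\tilde u_j=E[u_j\mid\omega_k:|k-j|\le L].$$
Jensen's inequality gives $\|\Delta_k\tilde u_j\|_{L^4}\le a_{jk}1\{|k-j|\le L\}$. A second difference has norm at most twice the smaller of the two first differences. So $\tilde u$ satisfies (A2), and its coefficient $\tilde\eta$ is at most $2\kappa(2L+1)$.

Integrating out the distant inputs one at a time gives $\|u_j-\tilde u_j\|_{L^4}\le2\tau_L$. Therefore
$$\|\Delta_k(u_j-\tilde u_j)\|_{L^4}\le4\min(\theta_{|j-k|},\tau_L).$$
By Schur's test, every unit vector $v'$ satisfies
$$\Big(\sum_k\big\|\Delta_k\,v'^T(u-\tilde u)\big\|_{L^4}^2\Big)^{1/2}\le8\rho_L .$$

Define $\tilde T_S,\tilde T_W,\tilde T^*$ as before with $\tilde u$ in place of $u$, keeping $\sigma$ unchanged. By the last display, (3.6) and the Cauchy–Schwarz inequality, each is within $C\rho_L$ of its original in $L^2$. The calculation of Step 4 gives
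$$\mathrm{sd}(\tilde T_S)+\mathrm{sd}(\tilde T^*)+|\mathrm{Cov}(\tilde T_W,f(S))|\le CL\|\beta^*\|_4^2 .$$
The original $S$ may stay inside $f$, since it enters only through $\|b\|_4$. Finally, $\sum_kb_k^2w_k\le\|b\|_4^2\|w\|_2\le C\|\beta^*\|_4^2$. Hence $\mathcal E\le C(L\|\beta^*\|_4^2+\rho_L)$ for every $L$.

**Step 6: conclusion.** The right side of (3.7) is now at most $C\varepsilon$ for every test function. Apply (3.7) with $W=1$, taking the 1-Lipschitz function $f$ itself as the test function. This gives $|Ef(S)-Ef(Z)|\le C\varepsilon$. By (3.2) and Gaussian integration by parts,
$$E[Z\phi(Z)]=E[Zf'(Z)]-E[Z^2f(Z)]=-Ef(Z).$$
Substituting into (3.7) with $W=v^Tx$, for which $EW=0$ and $|E[WS]|\le C$, proves (3.1). ∎

### 3.3 Proof of Theorem 3

**(a)** This is the usual Fano argument for $\ell_1$ balls (see Raskutti, Wainwright and Yu, 2011). Let $m=\lfloor s/(36\delta^2)\rfloor$, so that $m\ge16$ and $p-1\ge35m$. By Lemma 4.10 of Massart (2007), there are $M$ vectors $z\in\{0,1\}^{p-1}$, each with $m$ ones, whose pairwise Hamming distances exceed $m/2$, with
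$$\log M\ge0.233\,m\log\frac{p-1}m\ge\max\{13,\ cs\delta^{-2}\log(2+p\delta^2/s)\}.$$
The unit vectors $\beta_z=(\sqrt{1-9\delta^2},\,3\delta z/\sqrt m)$ satisfy $\|\beta_z\|_1\le1+\sqrt s/2\le\sqrt s$. Their squared distances lie in $(4.5\delta^2,18\delta^2]$, so they are more than $2\delta$ apart.

The Kullback–Leibler divergence between Bernoulli laws with logits $l$ and $l'$ is at most $(l-l')^2/8$. The divergence between any two of the sample laws is therefore at most $3n\gamma^2\delta^2$. By Fano's inequality, at some $\beta_z$ the error exceeds $\delta$ with probability at least
$$1-\frac{3n\gamma^2\delta^2+\log2}{\log M}.$$
Since $\lambda=EF'(Z)\ge3\gamma/8$, this is at least $1/2$ under the stated condition on $n$.

**(b)** Take $p=s$ and $\omega\sim N(0,I_s)$. Let
$$\beta^*=s^{-1/2}(1,\dots,1),\qquad\beta'=s^{-1/2}(1,-1,\dots,1,-1),\qquad t=\eta_0/\sqrt s\le1.$$
Let $F(z)=\tanh(z/2)$, $\lambda=E[ZF(Z)]$ and $H(z)=F(z)-\lambda z$. Then $|H'|\le1/2$, $|H''|\le1$ and $EH(Z)=E[ZH(Z)]=0$. The number $\mu=EH(Z)^2\in(0,1)$ is an absolute constant. Define
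$$x=u(\omega)=\omega+tH(\omega^T\beta^*)\beta'.$$
Then $x^T\beta^*=\omega^T\beta^*$ is standard normal, and
$$\Sigma=I+t^2\mu\,\beta'\beta'^T,\qquad E[yx]=\lambda\beta^*+t\mu\beta'.$$

The map $u$ is $3/2$-Lipschitz, so Gaussian concentration gives (A1). The bounds on $H'$ and $H''$ give
$$a_{jj}\le C,\qquad a_{jk}\le Ct/s\quad(k\ne j),\qquad a_{jkl}\le Cts^{-3/2}\quad(k\ne l).$$
Thus (A2) holds, $a_{jk}\le C/(1+|j-k|)$, and $\eta\le C(1+t\sqrt s)\le C\eta_0$.

As $n\to\infty$, the empirical risk converges almost surely, uniformly on the $\ell_1$ ball, to the strictly convex population risk. So $\hat\beta$ converges to the population minimizer. Permuting coordinates of the same parity leaves the problem unchanged, so this minimizer has the form $\nu\beta^*+\nu'\beta'$.

Such a vector has $\ell_1$ norm $\sqrt s\max(|\nu|,|\nu'|)$. Up to an additive constant, its risk is
$$(\nu-\lambda)^2+(1+t^2\mu)(\nu'-\nu_0)^2,\qquad\nu_0=\frac{t\mu}{1+t^2\mu}.$$
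Hence $\nu=\min(\lambda,R/\sqrt s)$ and $\nu'=\min(\nu_0,R/\sqrt s)$. The tangent of the angle to $\beta^*$ is $\nu'/\nu\ge\min(1,\nu_0/\lambda)\ge ct$. Since $t=\eta_0\|\beta^*\|_4^2$, the claim follows.

**(c)** We spread out the two-coordinate example given in Ai et al. (2014). Let
$$\beta^\pm=(s-3/4)^{-1/2}\,(\underbrace{1,\dots,1}_{s-1},\pm\tfrac12,0,\dots,0).$$
A sum of $s-1$ signs is an odd integer, so $\mathrm{sign}(x^T\beta^+)=\mathrm{sign}(x^T\beta^-)$ for every sign vector $x$. The two sample laws are therefore identical. On the other hand,
$$\|\beta^+-\beta^-\|_2=(s-3/4)^{-1/2}=\|\beta^\pm\|_\infty\ge\|\beta^\pm\|_4^2 .$$
Any estimate is at least half this distance from one of the two vectors. ∎

## 4 Examples

In each design below, $\kappa$ and $\eta$ are bounded independently of $p$. Suppose the link is monotone with $\lambda$ bounded below, and $\beta^*$ has $s$ nonzero entries of comparable size. Then case (ii) of Theorem 1 gives an error of order at most
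$$\sqrt{\frac{s\log(2+p/s)}n}+\frac1{\sqrt s}.$$
The Gaussian rate thus persists up to $n\asymp s^2\log(2+p/s)$.

**Linear processes.** Let $x=A\omega$, where the inputs are standardized and uniformly sub-Gaussian. Suppose the absolute row and column sums of $A$ are bounded, and the eigenvalues of $AA^T$ are bounded below. Then (A1) and (A2) hold. Since $a_{jkl}=0$ for $k\ne l$, $\eta$ is bounded. This covers causal invertible ARMA processes with skewed or discrete sub-Gaussian innovations.

**Markov chains.** Let $z_1,\dots,z_p$ be a possibly inhomogeneous Markov chain on a fixed finite subset of $\mathbb R$ with at least two states. Suppose all initial and transition probabilities are at least $\pi_0>0$, and let $x=z-Ez$.

Generate $z_j$ from $z_{j-1}$ and a uniform input $\omega_j$, moving to one fixed state whenever $\omega_j\le\pi_0$. Resampling $\omega_k$ leaves $z_j$ unchanged for $j<k$. For $j\ge k$, it changes $z_j$ with probability at most $(1-\pi_0)^{j-k}$. So $a_{jk}$ decays geometrically, and (A2) and (2.3) apply.

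The same coupling bounds the $k$th martingale difference of $v^Tx$ by a constant times $\sum_{j\ge k}|v_j|(1-\pi_0)^{j-k}$. Azuma's inequality then gives the sub-Gaussian bound. Given the even coordinates, the odd ones are independent with variances bounded below, and conversely. This bounds $\Sigma$ from below.

**Ising fields.** On a finite subset of a lattice $\mathbb Z^D$, with $D$ fixed, let $z\in\{-1,1\}^p$ have law
$$P(z)\propto\exp\Big(\sum_{i<j}J_{ij}z_iz_j+\sum_jh_jz_j\Big).$$
Assume symmetric nearest-neighbour couplings, $|h_j|\le1$ and $\max_j\sum_i|J_{ij}|\le q<1$. Let $x=z-Ez$.

We generate $z$ by coupling from the past (Propp and Wilson, 1996). Run sweeps of the Gibbs sampler, setting a spin to $+1$ when a fresh uniform variable falls below its conditional probability. Let $\omega_k$ collect all the uniform variables used at site $k$.

If two runs share the uniform variable at site $j$, they disagree there after the update with probability at most $\sum_i|J_{ij}|\,P(\text{they disagree at }i)$. Each sweep therefore contracts the largest disagreement probability by the factor $q$. It follows that runs started ever further in the past converge almost surely to an exact sample.

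The same inequality shows by induction that resampling $\omega_k$ changes $z_j$ with probability at most $q^{\mathrm{dist}(j,k)}$. Hence (A2) and (2.3) apply. Under this Dobrushin condition, linear functions of the spins are sub-Gaussian with a constant depending only on $q$ (Külske, 2003). Conditioning on either sublattice bounds $\Sigma$ from below, as for Markov chains.

## 5 Conclusions

The vanilla Lasso can train a sparse classifier from features that are neither Gaussian nor independent, even when the link has jumps. Under weak dependence, the price is an additive error of order $\eta\|\beta^*\|_4^2$. This order is sharp for the Lasso for $\eta\gtrsim1$, and for all estimators when $\eta$ is of order one. For dependence decaying like $m^{-\alpha}$, the method is reliable for spread-out directions exactly when $\alpha>1$.

Two questions remain open. We have not determined the best rate for $1<\alpha\le2$, or whether another estimator can improve the dependence on $\eta$ when $\eta$ is large.
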